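# NOISY PAIRWISE PREDICTIONS FOR FACILITY LOCATION NEED QUADRATICALLY MANY QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the exponent of $k$ in the number of noisy same-cluster queries needed to approximate metric Uncapacitated Facility Location (UFL), where $k$ is the number of optimal clusters. The known lower bound is $k^{1-o(1)}$. Its proof method cannot go beyond the number of bits that describe a solution. Under the randomized Exponential Time Hypothesis, we show that the correct exponent is $2$.

First, for every error rate $\alpha>0$ there is a constant $\beta>0$ such that a $(1+\beta)$-approximation needs $k^{2-o(1)}$ queries. Second, for every $\varepsilon>0$ there is a constant error rate $\alpha<1/2$ at which even a $(1.463-\varepsilon)$-approximation needs $k^{2-o(1)}$ queries. The full Guha–Khuller hardness therefore survives. The corresponding ratios for $k$-median and $k$-means are $1+2/e$ and $1+8/e$. These bounds hold against subexponential-time algorithms. The hard instances have polynomial size and balanced clusters, and $\tilde O(k^2)$ noisy queries solve them exactly in quasi-polynomial time.

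## 1 Introduction

Unless $\mathrm P=\mathrm{NP}$, metric UFL cannot be approximated below $1.463$, nor $k$-median below $1+2/e$ (Guha & Khuller, 1999; Jain et al., 2002, together with Feige, 1998). Recent preprints announce algorithms at these thresholds (Hajiaghayi et al., 2026; OpenAI, 2026). Further progress on general instances therefore requires side information. One well-studied source is an expert who says whether two clients belong to the same optimal cluster (Ashtiani et al., 2016).

Ailon et al. (2018) asked how many such queries an efficient $(1+\varepsilon)$-approximation needs. For Euclidean $k$-means they proved a $\mathrm{poly}(k/\varepsilon)$ upper bound and a conditional lower bound of $k/\mathrm{polylog}\,k$. Later work gave further algorithms (Chien et al., 2018; Gamlath et al., 2018) and near-linear lower bounds for label queries (Ergun et al., 2022; Fan & Shin, 2025). Our starting point is Anonymous (2027), which studies UFL with a noisy pairwise oracle. It states an upper bound of $\tilde O(k^2)$ for balanced clusters and proves a lower bound of $k^{1-o(1)}$.

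These lower bounds remove the oracle by trying every possible sequence of answers. On an instance with $N$ points, trying every solution takes only $2^{O(k\log N)}$ time. That argument therefore cannot give more than $O(k\log N)$ queries. The $\Omega(nk)$ bound for *recovering* the clusters of $n$ items (Mazumdar & Saha, 2017) does not help either. An approximation algorithm sees the metric and need not recover any cluster.

### 1.1 Problem Setting

An instance has facilities $\mathcal F$, clients $\mathcal C$ and a metric $d$. We write $n=|\mathcal C|$ and $N=|\mathcal F|+|\mathcal C|$. UFL minimizes
$$\sum_{i\in S}f_i+\sum_{j\in\mathcal C}d(j,S)$$
over $S\subseteq\mathcal F$. The $k$-median and $k$-means problems minimize $\sum_j d(j,S)$ and $\sum_j d(j,S)^2$ over sets $S\subseteq\mathcal F$ with $|S|\le k$.

Let $\varphi\approx0.463$ solve $\varphi e^{1+\varphi}=2$. For these three problems, in order, define
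$$\rho^*=1+\varphi,\qquad \rho^*=1+2/e,\qquad \rho^*=1+8/e .$$

### 1.2 Prediction Models and Our Contributions

The oracles refer to an arbitrary fixed optimum with $k$ clusters. Its smallest cluster has size $s_{\min}$, and its imbalance is $\theta=n/(ks_{\min})$. The algorithm is given $k$.

**(M1) Label queries.** A query returns the cluster of one client. We allow these answers to be exact.

**(M2) Noisy pairwise queries.** A query asks whether two clients share a cluster. Each answer is flipped independently with probability $\alpha<1/2$, and repeating a query gives the same answer. Our lower bound also covers the model with error probability *at most* $\alpha$, since that model includes this one.

Let $q_1$ and $q_2$ count the queries of the two types. Our main result, Theorem 1, concerns algorithms with $kq_1+q_2\le k^{2-\zeta}$, for any constant $\zeta>0$. At every $\alpha>0$, their approximation ratio is bounded away from $1$. As $\alpha$ approaches $1/2$, the bound approaches $\rho^*$. In contrast, $\tilde O(k^2\theta)$ pairwise queries give ratio $1+\varepsilon$ (Proposition 1). At high noise, the ratio thus falls from nearly $\rho^*$ to nearly $1$ at $k^{2\pm o(1)}$ queries. Our proof needs $\alpha>0$ and makes no claim about an exact pairwise oracle.

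**Approach.** Standard reductions give each constraint a fixed set of clients, so an algorithm knows which pairs to ask about. We let the *solution* choose where each constraint is checked. Each constraint follows a secret route through constant-size buckets of clients. A query between two buckets is then positive with probability about $1/k$. A subquadratic algorithm sees few positive answers, and we enumerate only their positions. Inside a bucket, the noise and a short random pad make the answers simulable. The freedom in routes and pads is enough to hide the optimum, but too little to help cover the clients of an unsatisfiable instance.

Several ingredients are borrowed:

- The metric comes from Guha & Khuller (1999), and our first gadget from Feige (1998).
- Composing a game with an expander follows Moshkovitz (2014).
- Bounded-independence pads are classical (Ozarow & Wyner, 1984).
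- Treating noisy leakage as occasional exact leakage follows Duc et al. (2014).

## 2 Preliminaries

The randomized Exponential Time Hypothesis (ETH) says that, for some $c>0$, no bounded-error algorithm solves 3SAT on $n_0$ variables in time $2^{cn_0}$. By sparsification, formulas of size $O(n_0)$ also need exponential time (Impagliazzo et al., 2001).

A *projection game* is a bipartite graph on $A\cup B$ in which every edge $ab$ carries a map $\pi_{ab}$ from labels of $a$ to labels of $b$. Its value is the largest fraction of edges on which a labeling obeys these maps.

**Lemma 1** (Moshkovitz & Raz, 2010; degree reduction as in Dinur & Harsha, 2013)**.** *For every constant $\eta_0>0$, there is a polynomial-time reduction from 3SAT formulas of size $n_0$ to biregular projection games of size $n_0^{1+o(1)}$, with constant degrees and alphabets. Satisfiable formulas give value $1$. Unsatisfiable formulas give value at most $\eta_0$.*

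We need a version that remains sound when a vertex is used many times. An *$r$-system* has $k$ vertices with constant-size label sets, and a set $E$ of constraints. A constraint $e$ lists $r$ distinct vertices, in *roles* $1,\dots,r$. For each role it maps the label of that vertex to a *value*. Every vertex occurs exactly $\Delta=O(1)$ times in each role, so $|E|=k\Delta$.

For a multiset $M$ of labeled vertices, let $M_{e,i}(u)$ count the members that occupy role $i$ of $e$ and give value $u$. Define
$$\operatorname{overlap}(M)=\sum_{e\in E}\sum_{i<i'}\sum_u\min\{M_{e,i}(u),M_{e,i'}(u)\}.$$

**Lemma 2.** *For all constants $r\ge2$ and $\eta>0$, 3SAT of size $n_0$ reduces in polynomial time to distinguishing the following cases of an $r$-system with $k\le n_0^{1+o(1)}$.*

- **(YES)** *Some labeling makes the $r$ values of each constraint equal.*
- **(NO)** *Every $M$ with $|M|\le4k$ has $\operatorname{overlap}(M)\le\eta|E|$.*

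Throughout, $k$ is sufficiently large. All proofs are in the appendices.

## 3 Pairwise Membership Queries

We first record the upper bound that our lower bound matches. It is the sampling scheme of Anonymous (2027) with a different recovery routine, and we claim no new idea for it. Put $\gamma=1-2\alpha$, and let $C$ be a sufficiently large absolute constant.

**Lemma 3** (Mazumdar & Saha, 2017)**.** *Given $m$ items in at most $k$ clusters, one can recover, with high probability, all clusters of size at least $C\gamma^{-2}\log m$. This takes $O(mk\gamma^{-2}\log m)$ noisy queries and $m^{O(\gamma^{-2}\log m)}$ time.*

**Algorithm 1** Facility Location from a Recovered Sample

1. Sample each client independently with probability $p=\min\{1,\,2C(\gamma^{-2}+\varepsilon^{-2})\log N/s_{\min}\}$.
2. Recover the clusters of the sample using Lemma 3.
3. For each recovered set $Y$, open a facility minimizing $f_i+p^{-1}\sum_{j\in Y}d(i,j)$.

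**Proposition 1.** *Let $\varepsilon\in(0,1)$, and suppose that $s_{\min}\ge C\gamma^{-2}\log n$ is known. With high probability, Algorithm 1 is a $(1+\varepsilon)$-approximation for UFL and $k$-median using $O(k^2\theta\,\gamma^{-2}(\gamma^{-2}+\varepsilon^{-2})\log^2N)$ queries. For fixed $\alpha$, it runs in quasi-polynomial time.*

## 4 Lower Bounds

### 4.1 Gadgets

Let $\Sigma=\mathbb F_2^\ell$ be a set of *symbols*. A *gadget* is a finite set $\Omega$ with, for each $\sigma\in\Sigma$, a distribution $\mathcal D_\sigma$ over ordered partitions of $\Omega$ into $r$ parts. The size of part $i$ depends only on $i$. A possible part $i$ under $\mathcal D_\sigma$ is an *$(i,\sigma)$-piece*. The first $r_0$ roles are called *active*.

**Product gadget** ($r_0=r$). Take $\Omega=[r]^\Sigma$. Under $\mathcal D_\sigma$, part $i$ is $\{z:z_\sigma=i\}$.

**Parity gadget** ($r_0=2$). The set $\Omega$ consists of $2\ell$ pools of odd size $P$, indexed by $(x,b)\in[\ell]\times\{0,1\}$. In each pool, independently choose a uniform *leftover* element and a uniform perfect matching of the other elements. Part 1 contains the leftovers of the pools $(x,\sigma_x)$. Part 2 contains the other leftovers. Each matched pair is a further part, so $r=2+\ell(P-1)$.

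The *view* of a partition is the table of noisy answers on all pairs in $\Omega$. Let $V_\sigma$ be its law under $\mathcal D_\sigma$. The gadget is *$\tau$-hiding* if there are distributions $V_*$ and $V'_\sigma$ such that
$$V_\sigma=(1-\tau)V_*+\tau V'_\sigma\qquad\text{for every }\sigma .$$

**Lemma 4.** *Fix $\ell$ and $\tau\in(0,1)$. For each $r$, the product gadget is $\tau$-hiding when $\alpha$ is close enough to $1/2$. For each $\alpha\in(0,1/2)$, the parity gadget is $\tau$-hiding when $P$ is large enough.*

### 4.2 Routes

Fix an $r$-system and constants $\lambda,K_0$. Put
$$T=\lceil K_0\log k\rceil,\qquad Q=\lfloor |E|/\lambda\rfloor,\qquad J=\lceil\log^2k\rceil .$$
The *buckets* are the elements of $X=[T]\times[Q]$. A *route* is a map $w:[T]\times[J]\to[Q]$. Its *visit* $(t,j)$ goes to bucket $(t,w(t,j))$, and has *level* $j$ and weight $j^{-\lambda}$.

Each constraint receives a public list of $Q^4$ independent uniform routes. A *layout* is sampled in two steps:

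1. Each constraint chooses a uniform route from its list.
2. Independently, each bucket is *won* by one of the visits to it, chosen with probability proportional to weight.

Averaged over the lists, the chosen routes are independent and uniform. Level-1 visits win most buckets. The higher levels ensure that every bucket is won.

Given constants $\delta,\delta'>0$, call a set $Z$ of visits of one route *admissible* if
$$|Z|\in(1\pm\delta')\,T/\lambda\qquad\text{and}\qquad\prod_{(t,j)\in Z}j\le e^{\delta T/\lambda}.$$
An admissible set has at most $2\delta T/\lambda$ visits above level 1.

**Lemma 5.** *A route has $2^{O(T)}$ admissible sets. For every $\delta>0$ there is $\lambda\ge2$ such that the following holds for every $\delta'>0$ and all sufficiently large $K_0$. With probability $1-o(1)$, every bucket is won, and the winning visits of every constraint form an admissible set.*

### 4.3 The Instance

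Start with $r_0\ge2$ and $\delta\le1/100$. Choose the remaining constants in this order, where $H$ denotes binary entropy.

1. Take $\lambda$ from Lemma 5, and put $\Lambda=\lceil5r_0\lambda/\delta\rceil$.
2. Take $\ell>\Lambda$ with $\Lambda2^\Lambda/(2^\ell-\Lambda)\le\delta$.
3. Take $\tau\in(0,1/4)$ with $5r_0\lambda\ell H(2\tau)\le\delta^2$.
4. Take a $\tau$-hiding gadget with $r_0$ active roles. Put $\delta'=\min\{\delta,1/(8|\Omega|)\}$.
5. Apply Lemma 2 with the gadget's $r$ and with $\eta=\delta/(2\lambda)$.
6. Take $K_0$ sufficiently large.

**Pads and tables.** The Gilbert–Varshamov bound, applied to the dual code, gives a binary linear code of length $T$ and dimension at most $H(2\tau)T+1$ in which any $\lfloor2\tau T\rfloor$ coordinates of a random codeword are independent and uniform. It can be found in time $2^{O(T)}$. A *pad* is an $\ell$-tuple of codewords, read as $c\in\Sigma^T$.

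A *key* is a triple $(e,w,u)$ of a constraint, a route in its list, and a value. For each key and each $t\in[T]$, draw an independent uniform permutation $R_{e,w,u,t}$ of $\Sigma$. These permutations are the *tables*.

**Clients.** Let $\mathcal C=X\times\Omega$, so that each bucket holds a copy of $\Omega$.

**Facilities.** A facility specifies a labeled vertex. For each occurrence of this vertex, say in role $i$ of $e$ with value $u$, it also specifies:

- a route $w$ from the list of $e$, a pad $c$, and an admissible set $Z$;
- for each $(t,j)\in Z$, an $(i,\sigma)$-piece in the bucket of that visit. If $j=1$, we require $\sigma=R_{e,w,u,t}(c_t)$. Otherwise $\sigma$ is arbitrary.

Every such specification is a facility, and it *covers* the clients in its pieces. There are $O(k)(Q^42^{O(T)})^{r\Delta}=k^{O(1)}$ facilities, and they can be listed in polynomial time. The *size* of a facility is the sum of the sizes of its pieces. Since each vertex has each role $\Delta$ times, every size lies in $(1\pm2\delta')n/k$.

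**Costs.** A facility is at distance 1 from the clients it covers and at distance 3 from the others. Distinct clients are at distance 2, as are distinct facilities. This is a metric. For UFL, the opening cost of a facility is $\varphi$ times its size.

Consider a solution of total size $s$ that leaves $U$ clients uncovered. Its cost in UFL, $k$-median and $k$-means is, respectively,
$$\varphi s+n+2U,\qquad n+2U,\qquad n+8U.\tag{1}$$
Let $B=(1+\varphi)n$ for UFL, and $B=n$ otherwise. Since $s\ge n-U$, every solution costs at least $B$. Hence $k$ facilities whose pieces partition $\mathcal C$ form an optimum.

### 4.4 Soundness and Hiding

Given a set of facilities, call a bucket *plain* if the pieces of active roles placed in it satisfy two conditions:

- Pieces with equal symbols have equal roles.
- The distinct symbols, together with the all-ones vector $\mathbf 1$, are linearly independent.

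**Lemma 6.** *In the NO case, with probability $1-o(1)$ over the tables, every set of at most $4k$ facilities leaves all but $11r_0\delta|X|$ buckets plain.*

A *cross query* is a pairwise query whose clients lie in different buckets.

**Lemma 7.** *Fix $\zeta\in(0,1)$. Assign each client to a vertex of the constraint that wins its bucket, by a rule that uses only that constraint's route and winning visits. Consider an adaptive strategy that makes $q_1$ exact label queries and $q_2$ distinct exact cross queries about this assignment, where $kq_1+q_2\le k^{2-\zeta}$. The rule and the strategy may depend on the lists and on independent randomness. With probability $1-o(1)$ over the lists and layout, at most $k^{1-\zeta/3}$ cross queries are positive.*

**Theorem 1.** *Assume randomized ETH, and consider metric UFL, $k$-median or $k$-means. Call $(\alpha,\rho)$ hard if the following holds for every $\zeta\in(0,1)$: no algorithm running in time $\mathrm{poly}(N)\,2^{O(k^{1-\zeta})}$ returns a $\rho$-approximation with probability at least $2/3$ using $q_1$ exact label queries and $q_2$ $\alpha$-noisy pairwise queries with*
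$$kq_1+q_2\le k^{2-\zeta}.$$

1. *For every $\alpha\in(0,1/2)$, there is $\beta>0$ such that $(\alpha,1+\beta)$ is hard.*
2. *For every $\varepsilon>0$, there is $\alpha_0<1/2$ such that $(\alpha,\rho^*-\varepsilon)$ is hard for all $\alpha\in[\alpha_0,1/2)$.*

*For any constant $K$, both statements hold under the promise that $N=k^{O(1)}$, $n=O(k\log k)$, $\theta\le2$ and $s_{\min}\ge K\log n$.*

When $K\ge C\gamma^{-2}$, Lemma 3 recovers all clusters of these instances with $O(k^2\log^2k)$ queries in quasi-polynomial time. Choosing the best facility for each cluster then gives an exact optimum. So the exponent $2$ is optimal.

## A Proof of Lemma 2

Take a game from Lemma 1. Put a regular constant-degree expander on $A$ whose nontrivial normalized eigenvalues have absolute value at most $\eta_1$.

The vertices of the system are $A\times\mathbb Z_r$. A label of $(\nu,c)$ assigns game labels to all expander neighbors of $\nu$. A *path to $b$* is a pair $(\nu,a)$ where $\nu a$ is an expander edge and $ab$ is a game edge. Create a constraint for every $b$, every ordered $r$-tuple of paths $(\nu_i,a_i)$ to $b$, with repetition allowed, and every $c\in\mathbb Z_r$. Role $i$ is occupied by $(\nu_i,c+i)$. Its value is the image under $\pi_{a_ib}$ of its label for $a_i$.

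The $r$ vertices are distinct, and each vertex has each role the same constant number of times. The YES case is immediate.

For the NO case, let $m(\nu)$ count the members of $M$ in $\{\nu\}\times\mathbb Z_r$. Then $\mathbb E_\nu\,m(\nu)\le4r$. Two fixed roles of a uniform constraint give a random walk $\nu,a,b,a',\nu'$. They contribute at most $\min\{m(\nu),m(\nu')\}$ to the overlap. Fix a threshold $D$.

*Some endpoint has $m>D$.* Put $g=\sqrt m$ and $g'=g\,\mathbb 1[m>D]$. The walk from $\nu$ to $\nu'$ is symmetric and has nontrivial eigenvalues at most $\eta_1$ in absolute value. The expected contribution is therefore at most
$$2\,\mathbb E[g'(\nu)g(\nu')]\le2\big(\mathbb Eg'\,\mathbb Eg+\eta_1\|g'\|_2\|g\|_2\big)\le 2(4r)^{3/2}/\sqrt D+8r\eta_1 .$$

*Both endpoints have $m\le D$.* Let $p$ be the probability that this holds and the contribution is nonzero. Label the game at random as follows. Each $a$ takes its label from a random member of $M$ at a random expander neighbor. Each $b$ takes the value given by a random member at the start of a random path to $b$. Use arbitrary labels when no member exists. The expected value of this labeling is at least $p/D^2$, so $p\le D^2\eta_0$. The expected contribution is thus at most $D^3\eta_0$.

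Sum over the pairs of roles. Choosing $D$ large, and then $\eta_0$ and $\eta_1$ small, makes the total at most $\eta$. □

## B Proof of Proposition 1

By Chernoff bounds, the sample has $O(k\theta(\gamma^{-2}+\varepsilon^{-2})\log N)$ clients, and every sampled cluster is large enough for Lemma 3. This gives the query and time bounds. If $p=1$, the output is optimal.

Otherwise, fix an optimal cluster $Y^*$ with center $i^*$. Write $c(i)=f_i+\sum_{j\in Y^*}d(i,j)$, with $f_i=0$ for $k$-median. The triangle inequality gives
$$|d(i,j)-d(i^*,j)|\le d(i,i^*),\qquad |Y^*|\,d(i,i^*)\le c(i)+c(i^*).$$
By Bernstein's inequality, the sample estimates $c(i)-c(i^*)$ within $\frac\varepsilon4(c(i)+c(i^*))$, except with probability $2e^{-\Omega(\varepsilon^2p|Y^*|)}\le N^{-3}$. Take a union bound over facilities and clusters. The chosen facility then satisfies $c(i)-c(i^*)\le\frac\varepsilon4(c(i)+c(i^*))$, so $c(i)\le(1+\varepsilon)c(i^*)$. Summing over the clusters finishes the proof. □

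## C Proof of Lemma 4

It suffices to show that $\sum_v\min_\sigma V_\sigma(v)\ge1-\tau$, where $v$ ranges over views.

For the product gadget, let $g=\binom{|\Omega|}2$. Each of the $2^g$ views has probability at least $\alpha^g$. The sum is therefore at least $(2\alpha)^g$, which tends to 1 as $\alpha\to1/2$.

For the parity gadget, let $V_0$ be the law of the view when all leftovers are singletons. It does not depend on $\sigma$. The sum is at least $1-\sum_\sigma d_{TV}(V_\sigma,V_0)$, so it suffices to show that each distance tends to 0 as $P\to\infty$.

Put $\kappa=\alpha/(1-\alpha)$. The answer on a matched pair can be generated as follows. With probability $1-\kappa$, *mark* the pair and answer yes. Otherwise, answer yes with probability $\alpha$.

Condition on the marked pairs, whose law is the same under $V_0$ and $V_\sigma$. Let $n_p$ be the number of elements of pool $p$ outside marked pairs. By symmetry, the leftovers are independent and uniform among these elements.

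Under $V_0$, the answers on all other pairs are independent Bernoulli$(\alpha)$ variables. Under $V_\sigma$, the pairs inside parts 1 and 2 are instead Bernoulli$(1-\alpha)$. There are at most $\ell^2$ such pairs.

Draw two independent choices of leftovers, and let $Y$ count the pairs altered by both. With $\psi=(1-\alpha)^2/\alpha+\alpha^2/(1-\alpha)$, the conditional $\chi^2$-divergence is
$$\mathbb E\psi^Y-1\le\psi^{\ell^2}\sum_p1/n_p,$$
because $Y>0$ requires the two choices to coincide in some pool. Finally, $n_p$ is distributed as $1+2\,\mathrm{Bin}((P-1)/2,\kappa)$, which tends to infinity in probability. Hence the total variation distance tends to 0. □

## D Proof of Lemma 5

Summing over all sets of visits, the number of admissible sets is at most
$$e^{2\delta T/\lambda}\sum_Z\prod_{(t,j)\in Z}j^{-2}=e^{2\delta T/\lambda}\prod_{j\le J}(1+j^{-2})^T=2^{O(T)}.$$
A bucket is unvisited with probability at most $e^{-\lambda J}$. So every bucket is won with probability $1-o(1)$.

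Fix a constraint $e$ and a layer $t$, and condition on the route of $e$. A visit of level $j$ wins with probability at most $j^{-\lambda}/(j^{-\lambda}+S)$, where $S$ is the weight that other constraints place in its bucket. Let $p_j$ be the expectation of this ratio. Considering whether another constraint visits at a level at most $\lfloor\sqrt j\rfloor$ gives
$$p_j\le e^{-\lambda\lfloor\sqrt j\rfloor/2}+j^{-\lambda/2}.$$
Choose $\lambda$ so large that the resulting bound on $\sum_{j\ge2}jp_j$ is at most $\delta/(2\lambda)$.

For any set $I$ of levels, all their visits win with probability at most $\prod_{j\in I}p_j$. Indeed, two visits to the same bucket cannot both win. For distinct buckets, the ratios above are decreasing functions of disjoint families of balls-in-bins indicators. These indicators are negatively associated (Dubhashi & Ranjan, 1998).

Let $G_t$ be the product of the winning levels of $e$ in layer $t$. Expanding the product gives
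$$\mathbb EG_t\le\prod_j\big(1+(j-1)p_j\big)\le e^{\delta/(2\lambda)}.$$
Now remove the conditioning. The layers are independent, so Markov's inequality gives $\prod_tG_t\le e^{\delta T/\lambda}$ except with probability $e^{-\delta T/(2\lambda)}$.

Let $Y_t$ count the winning visits of $e$ in layer $t$. By symmetry among constraints, $\mathbb EY_t=(1-o(1))Q/|E|=(1-o(1))/\lambda$. Also $\mathbb E2^{Y_t}\le2\,\mathbb EG_t=O(1)$. Bernstein's inequality gives $\sum_tY_t\in(1\pm\delta')T/\lambda$ except with probability $e^{-\Omega(T)}$. For large $K_0$, a union bound over the $O(k)$ constraints finishes the proof. □

## E Proof of Lemma 6

The *type* of a set of facilities records its labeled vertices and the routes and pads of all their occurrences in active roles. There are at most $4r_0|E|$ such occurrences. By the choice of $\tau$, the number of types is at most
$$k^{O(k)}\,2^{4r_0|E|\ell(H(2\tau)T+1)}\le k^{O(k)}\,2^{\delta^2|X|}.\tag{2}$$
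The constant in the exponent of $k$ does not depend on $K_0$.

A *candidate* at a bucket is an active occurrence whose route visits that bucket at level 1, whether or not it places a piece there. Each candidate has a key, a role and a pad symbol $c_t$. The tables then determine its symbol. We discard four kinds of buckets.

1. **Buckets with more than $\Lambda$ candidates.** There are at most $4r_0|E|T\le5r_0\lambda|X|$ candidates in total. So there are at most $\delta|X|$ such buckets.

2. **Buckets with two candidates of the same key and different roles.** Let $M$ be the multiset of labeled vertices. At most $\operatorname{overlap}(M)\le\eta|E|$ keys are used in two roles. Each accounts for $T$ buckets, giving at most $\delta|X|$ in total.

3. **Buckets with an active piece from a visit above level 1.** By admissibility, there are at most $4r_0|E|\cdot2\delta T/\lambda\le9r_0\delta|X|$ of these.

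4. **Degenerate buckets.** In a bucket with at most $\Lambda$ candidates, list one symbol for each distinct pair (key, pad symbol). The bucket is degenerate if this list, together with $\mathbf 1$, is linearly dependent.

Fix a type and expose the list of one bucket in order. Each entry is uniform over at least $2^\ell-\Lambda$ symbols. At most $2^\Lambda$ symbols lie in the span of $\mathbf 1$ and the earlier entries. So the bucket is degenerate with probability at most $\delta$.

Different buckets use different permutations. By Hoeffding's inequality, more than $2\delta|X|$ buckets are degenerate with probability at most $e^{-2\delta^2|X|}$. Since $|X|=\Theta(K_0k\log k)$, this permits a union bound over (2) when $K_0$ is large.

In total we discard at most $(4+9r_0)\delta|X|\le11r_0\delta|X|$ buckets. In any other bucket, each active piece comes from a candidate. Equal symbols imply equal keys, and hence equal roles. The distinct symbols and $\mathbf 1$ are independent, so the bucket is plain. □

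## F Proof of Lemma 7

Fix the independent randomness, so that the rule and strategy are deterministic given the lists. If a bucket is unvisited, give its clients a default label and answer no to their cross queries.

Let $W_e$ be the set of buckets visited by the route of $e$. The *load* of a bucket is the number of constraints visiting it. Two constraints are *adjacent* if they share a vertex. Each constraint is adjacent to itself and to $O(1)$ others. Put $h=k^{1-\zeta/2}$ and $L=\lceil6/\zeta\rceil$.

**Typical events.** The following hold with probability $1-o(1)$.

- **(E1)** In each list, at most a $2J/Q$ fraction of the routes visit any given bucket. At most a $2J^2/Q^2$ fraction visit any two given distinct buckets.
- **(E2)** Every load lies in $[J,2\lambda J]$.
- **(E3)** Every set $A$ of at most $h$ constraints satisfies
$$\operatorname{ex}(A):=\sum_{e\in A}|W_e|-\Big|\bigcup_{e\in A}W_e\Big|\le L|A|.$$

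Chernoff bounds give (E1) and (E2), and show that the expected maximum load is $O(J)$.

For (E3), fix $A$ of size $a$ and expose its $aTJ$ visits in order. Each lands in an already visited bucket with conditional probability at most $hJ/Q$. At least $La$ do so with probability at most
$$\binom{aTJ}{La}(hJ/Q)^{La}\le k^{-\zeta La/3}\le k^{-2a}.$$
Now sum over the at most $|E|^a$ sets and over $a\ge1$.

**A stronger oracle.** A label query *triggers* $e$ if $e$ visits the queried bucket. A cross query triggers $e$ if $e$ visits one of its two buckets and a constraint adjacent to $e$ visits the other. The stronger oracle *reveals* every triggered constraint, with its route and winning visits.

This determines the true answer. A label query reveals the winner of its bucket. A cross query can be positive only if the two winners are adjacent, in which case both are revealed.

Stop the process once more than $h/2$ constraints are revealed, and let $A$ be the final revealed set. Under (E2), one query reveals $O(J)$ constraints, so $|A|\le h$.

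Let $\pi_{t,e}$ be the fraction of routes in the list of $e$ for which the $t$-th query actually asked would trigger $e$, with all other routes held fixed. Assume (E1). For a label query, $\sum_e\pi_{t,e}=O(J)$. For a cross query,
$$\sum_e\pi_{t,e}\le\frac{2|E|J^2}{Q^2}+\frac{O(J)}{Q}\cdot(\text{maximum load}).$$
Hence $\Pi=\sum_{t,e}\pi_{t,e}$ satisfies
$$\mathbb E[\Pi\,\mathbb 1_{(E1)}]=O\big(J^2(q_1+q_2/k)\big)=O(J^2k^{1-\zeta}).\tag{3}$$

**Exceptional constraints.** Suppose that $e$ is first revealed by query $t$. Let $Y$ be the set of buckets visited by constraints revealed before that query. Call $e$

- *rich* if $|W_e\cap Y|\ge4L$;
- *pinned* if some bucket of $W_e\cap Y$ had no other unrevealed visitor before query $t$;
- *heavy* if $\sum_{t'<t}\pi_{t',e}>1/4$;
- *ordinary* if it is none of these.

Assume (E1)–(E3). Adding the constraints in the order revealed, each rich constraint increases $\operatorname{ex}$ by at least $4L$. So at most $|A|/4$ are rich.

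Distinct pinned constraints have distinct witnessing buckets, and each such bucket contributes at least $J-1$ to $\operatorname{ex}(A)$. So at most $|A|/4$ are pinned. At most $4\Pi$ constraints are heavy. Writing $A_{\rm ord}$ for the set of ordinary constraints, we obtain
$$|A|\le8\Pi+2|A_{\rm ord}|.\tag{4}$$

**Ordinary constraints.** Condition on lists satisfying (E1), on a transcript of the stronger oracle before query $t$ in which $e$ is unrevealed, and on all routes except that of $e$. This fixes $Y$, the query $t$, and $\pi_{t',e}$ for $t'\le t$. We may assume $\sum_{t'<t}\pi_{t',e}\le1/4$, since otherwise $e$ cannot be ordinary.

Let $p(w)$ be the probability of the transcript when $e$ has route $w$. The conditional law of this route is proportional to $p(w)$. If $w$ would have caused an earlier query to trigger $e$, then $p(w)=0$.

Otherwise $w$ has no effect on which constraints were triggered, because triggering between adjacent constraints is symmetric. In that case $p(w)$ is a product over $y\in Y$. Let $S_y$ be the total weight at $y$, and let $S'_y$ be the weight of its unrevealed visitors. The factor for $y$ is

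- $\omega/S_y$, if the transcript shows that a visit of weight $\omega$ won $y$;
- $S'_y/S_y$, if it shows that no revealed constraint won $y$.

Let $p_0$ be this product with the visits of $e$ deleted. If $p_0=0$, then $e$ is necessarily pinned. So assume $p_0>0$.

The visits of $e$ add weight at most $\sum_jj^{-\lambda}\le2$ to any bucket. This can only decrease a factor of the first kind. It multiplies a factor of the second kind by at most $3J^\lambda$, since every visit has weight at least $J^{-\lambda}$. Thus every route that is not rich satisfies
$$p(w)\le(3J^\lambda)^{4L}p_0 .$$

On the other hand, $p(w)=p_0$ for every route that avoids $Y$ and causes no earlier trigger. By (E1), such routes form at least a
$$1-\tfrac14-hTJ\cdot\frac{2J}{Q}\ge\tfrac12$$
fraction of the list.

Therefore query $t$ reveals $e$ as ordinary with conditional probability at most $2(3J^\lambda)^{4L}\pi_{t,e}$. Summing and using (3),
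$$\mathbb E\big[|A_{\rm ord}|\,\mathbb 1_{(E1)}\big]\le k^{1-\zeta}\,\mathrm{polylog}\,k=o(h).$$

By (3), (4) and Markov's inequality, with probability $1-o(1)$ we have $|A|\le h/2$, so the process is never stopped. Every positive cross query then joins buckets visited by adjacent members of $A$. There are $O(h(TJ)^2)\le k^{1-\zeta/3}$ such pairs of clients. □

## G Proof of Theorem 1

For part 1, take $r_0=2$, $\delta=1/100$, the parity gadget, and $\rho=1+1/(8|\Omega|)$.

For part 2, assume $\varepsilon<1/4$. Take $r_0=r$ so large that
$$(1-1/r)^{\mu(r+1)}\ge e^{-\mu}-\varepsilon/20\qquad\text{for all }\mu\in[0,4].$$
Then take $\delta=\varepsilon/(220r)$, the product gadget, $\alpha_0$ from Lemma 4, and $\rho=\rho^*-\varepsilon$. In both parts, $\rho$ and the gadget do not depend on $\zeta$ or $K$.

**NO instances have no solution of cost at most $\rho B$.** Assume the conclusion of Lemma 6. A UFL solution with more than $4k$ facilities costs at least $(1+4\varphi(1-2\delta'))n>(1+\varphi)B$. So consider a solution with $\mu k$ facilities, where $\mu\le4$, and $\mu\le1$ for $k$-median and $k$-means.

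*Parity gadget.* We claim that the pieces in a plain bucket cannot partition it. If they did, each pool $(x,1)$ would meet an odd number of active pieces, since pools have odd size and the other pieces are pairs within a pool. Over $\mathbb F_2$, this says
$$\sum_{\text{active pieces}}\sigma\;+\;(\text{number of role-2 pieces})\cdot\mathbf 1=\mathbf 1 .$$
By independence, each symbol occurs an even number of times. Each symbol has only one role, so the number of role-2 pieces is even. The left side is then zero, a contradiction.

At least half of the buckets are plain. Let $O=s-n+U$ count repeated coverings of clients. The claim gives $U+O\ge|X|/2$. By (1), the UFL cost exceeds $B$ by
$$\varphi(O-U)+2U\ge\varphi(O+U)\ge\frac{\varphi n}{2|\Omega|}>(\rho-1)B .$$
For the other two problems, $O-U=s-n\le2\delta'n\le|X|/4$. Hence $U\ge|X|/8$, and the cost again exceeds $\rho B$.

*Product gadget.* In a plain bucket, distinct pieces constrain distinct coordinates. So $m$ pieces leave at least a $(1-1/r)^m$ fraction of it uncovered. The average number of pieces per bucket is at most $\mu(1+2\delta')r\le\mu(r+1)$. Convexity and Lemma 6 give
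$$U/n\ge(1-1/r)^{\mu(r+1)}-11r\delta\ge e^{-\mu}-\varepsilon/10 .$$
By (1), this settles $k$-median and $k$-means. For UFL, the definition of $\varphi$ gives
$$\min_{\mu\ge0}\,(1+\varphi\mu+2e^{-\mu})=1+\varphi+\varphi\ln(2/\varphi)=(1+\varphi)^2 .$$
The cost is therefore at least $\big((1+\varphi)^2-\varepsilon/5-4\delta'\big)n>\rho B$.

**YES instances have a random optimum.** Fix a satisfying labeling, and let $u_e$ be the common value of constraint $e$. Sample a layout with routes $w_e$, and an independent uniform pad $c^e$ for each constraint.

If a bucket $y$ in layer $t$ is won by $e$ at level 1, put $\sigma_y=R_{e,w_e,u_e,t}(c^e_t)$. If it is won at a higher level, choose $\sigma_y$ uniformly. Partition the bucket according to $\mathcal D_{\sigma_y}$, and give part $i$ to the vertex in role $i$ of the winner.

By Lemma 5, with probability $1-o(1)$ this defines $k$ facilities whose pieces partition $\mathcal C$. They form an optimum of cost $B$ with no ties. Its clusters have sizes in $(1\pm2\delta')n/k$, so the promise holds for large $K_0$. The parts of a bucket go to distinct clusters. Hence the oracle's answers inside $y$ form a view with law $V_{\sigma_y}$.

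**The views can be sampled without the labeling.** Since the gadget is $\tau$-hiding, we may generate the views as follows. Declare each bucket *exposed* independently with probability $\tau$. Draw its view from $V'_{\sigma_y}$ if it is exposed, and from $V_*$ otherwise. Then draw its partition conditionally on its symbol and view.

For large $K_0$, with probability $1-o(1)$ no chosen route visits more than $2\tau T$ exposed buckets at level 1. Condition on the instance, and on any layout and exposed set with this property. By the independence property of the pads, the symbols of the exposed buckets are independent and uniform.

Up to total variation distance $o(1)$, we may therefore sample in this order:

1. Choose the exposed buckets, uniform symbols for them, and all views.
2. Choose the layout independently.
3. Choose each pad conditionally on the exposed symbols in the buckets its constraint wins at level 1. Then choose the remaining symbols and the partitions.

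When a conditioning is impossible, make an arbitrary choice. Step 1 uses neither the labeling nor the layout. Fix a separate random tape for each constraint in step 3. The assignment in a bucket then depends on the layout only through its winner's route and winning visits, as Lemma 7 requires.

**Removing the oracle.** Suppose that an algorithm violates the theorem. We may assume that it never repeats a query. Given a formula, construct the instance and perform step 1. Also sample the algorithm's coins and the noise bits of all pairs in different buckets.

Enumerate every sequence of label answers, and every choice of at most $k^{1-\zeta/3}$ positions at which cross queries are truly positive. There are at most
$$k^{q_1}(q_2+1)^{k^{1-\zeta/3}}=2^{O(k^{1-\zeta/3}\log k)}$$
choices. Run the algorithm on each, within its time and query bounds. Answer queries inside a bucket from the views, and apply the sampled noise to cross queries. Accept if some run returns a feasible solution of cost at most $\rho B$.

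In the NO case, we accept with probability $o(1)$. In the YES case, Lemma 7 shows that the true sequence of answers is enumerated with probability $1-o(1)$. We therefore accept with probability at least $2/3-o(1)$. Since $k\le n_0^{1+o(1)}$, the total time is $2^{o(n_0)}$, which contradicts randomized ETH. □
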